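# A short convergence proof for the modified Bregman extragradient algorithm in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Zeghad's weak convergence theorem for the modified Bregman extragradient algorithm. The theorem concerns a solvable equilibrium problem in a reflexive Banach space. The bifunction is pseudomonotone, of Bregman Lipschitz type, convex and subdifferentiable in its second variable, and satisfies a weak closedness condition. The Bregman distance comes from a supercoercive Legendre function that is bounded on bounded sets and has a weakly sequentially continuous gradient. Our proof replaces the usual norm estimates between iterates by one elementary inequality, tested at a midpoint. Consequently, two hypotheses of the original theorem, uniform Fréchet differentiability and total convexity, are not needed. The companion strong convergence theorem, which assumes strong pseudomonotonicity and total convexity on bounded sets, follows in a few more lines.

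**Keywords** Equilibrium problem, extragradient algorithm, Bregman distance, weak convergence, strong convergence

**AMS 2010 subject classifications** 65K15, 47J25, 90C33.

## 1. Introduction

Let $\mathcal S$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $B:\mathcal S\times\mathcal S\to\mathbb R$. We study the equilibrium problem

$$\text{find } v\in\mathcal S \text{ such that } B(v,t)\ge 0\quad \text{for all } t\in\mathcal S, \tag{1}$$

whose solution set is denoted by $EQ(B,\mathcal S)$. The choice $B(v,t)=\langle \Psi v,t-v\rangle$ gives the variational inequality for an operator $\Psi:\mathcal S\to E^*$. The choice $B(v,t)=f(t)-f(v)$ gives the minimization of $f$ over $\mathcal S$.

Korpelevich's extragradient method [7] was carried over to (1) by Tran, Dung and Nguyen [15]. Hieu, Quy and Vy [6] equipped it, in Hilbert spaces, with a nonincreasing step size that requires no Lipschitz constants. Eskandani and Raeisi [5] passed to Banach spaces by means of a Bregman distance $D_\varphi$. Zeghad [16] then allowed the step size $\varrho_m$ to increase and weighted the two subproblems differently:

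$$\begin{cases} t_m=\arg\min_{t\in\mathcal S}\big(\tau\varrho_m B(v_m,t)+D_\varphi(t,v_m)\big),\\ v_{m+1}=\arg\min_{t\in\mathcal S}\big(\mu\varrho_m B(t_m,t)+D_\varphi(t,v_m)\big).\end{cases}$$

The analysis in [16], which builds on [5], passes through the norm topology. Total convexity of $\varphi$ gives $\|v_{m+1}-v_m\|\to0$. Uniform Fréchet differentiability then gives $\|\nabla\varphi(v_{m+1})-\nabla\varphi(v_m)\|\to0$. Boundedness of the iterates is obtained from duality theorems for uniformly convex functions. Altogether, the analysis rests on eight quoted results and on three lemmas of [5]. Short proofs for related schemes, such as [12, Section 5], also pass through norm estimates, obtained there from strong convexity. Since the conclusion concerns only the weak topology, it is natural to ask whether these estimates are needed.

We show that they are not. Nonnegativity of $D_\varphi$ alone gives

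$$\langle\nabla\varphi(y),h\rangle\le D_\varphi(x,y)+\varphi(x+h)-\varphi(x).$$

Letting $h$ range over the unit ball bounds the iterates. When $\nabla\varphi$ is weakly sequentially continuous, taking $h$ to be half the difference of two weak limits shows that consecutive iterates have the same weak limit along a subsequence. One limit formula then shows both that weak cluster points solve (1) and that there is only one. We obtain [16, Theorem 3.1] under its remaining hypotheses, without total convexity or uniform differentiability (Theorem 3.1). We also obtain [16, Theorem 3.2] for strongly pseudomonotone bifunctions, where we do use total convexity (Theorem 3.2). Apart from elementary convexity, the only tools are standard facts on weak convergence in reflexive spaces.

Several ingredients are classical, and we reprove them for completeness.

- Lemma 2.1 is the inequality of Chen and Teboulle [4]. Applying it twice is the usual mirror-prox argument [9], and the resulting descent inequality is that of [16, Lemma 3.2]. Lemma 3.1 is also from [16].
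- Lemma 2.2(i) is a version of the coercivity of Bregman distances [1, Lemma 7.3].
- The uniqueness of the cluster point is Opial's argument [11] in Bregman form; see [10, Proposition 2.7 and Example 2.9] and [2, Theorem 2.8]. Formula (8) is a form of the limiting difference property discussed in [13].

The step that removes the norm estimates is Lemma 2.2(ii). It is a weak-topology analogue of the observation of Solodov and Svaiter [14] (see also [3]) that the consistency axiom for Bregman functions is redundant in finite dimensions. Its proof is in the spirit of Minty's device [8]. We know of no earlier use of it for the present problem.

Section 2 contains the definitions and two lemmas on Bregman distances. Section 3 states the algorithm and proves the two theorems. Section 4 shows by an example that the hypotheses removed from the weak convergence theorem do not follow from the others, and Section 5 concludes.

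## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\to$ for norm convergence. Weak cluster points are limits of weakly convergent subsequences. In a reflexive space, a bounded sequence has a weak cluster point, and it converges weakly if it has only one. Closed convex sets are weakly closed.

Throughout, $\varphi:E\to\mathbb R$ is a Legendre function. Such a function is Gâteaux differentiable and strictly convex [1], and this is all that we use of the Legendre property. It is *supercoercive* if $\varphi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Its gradient is *weakly sequentially continuous* if $x_m\rightharpoonup x$ implies $\nabla\varphi(x_m)\rightharpoonup\nabla\varphi(x)$.

**Definition 2.1**
The Bregman distance $D=D_\varphi$ is

$$D(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle .$$

The function $\varphi$ is *totally convex on bounded sets* if

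$$\nu(K,d):=\inf\{D(x,y): x\in E,\ y\in K,\ \|x-y\|=d\}>0$$

for every nonempty bounded $K\subset E$ and every $d>0$.

By strict convexity, $D(x,y)\ge0$, with equality only for $x=y$. Directly from the definition,

$$D(x,y)-D(z,y)=\varphi(x)-\varphi(z)-\langle\nabla\varphi(y),x-z\rangle. \tag{2}$$

**Definition 2.2**
The bifunction $B$ is

1. *pseudomonotone* if $B(v,t)\ge0$ implies $B(t,v)\le0$, for all $v,t\in\mathcal S$;
2. *$\gamma$-strongly pseudomonotone*, where $\gamma>0$, if $B(v,t)\ge0$ implies $B(t,v)\le-\gamma\|t-v\|^2$, for all $v,t\in\mathcal S$;
3. *of Bregman Lipschitz type* if there are $L_1,L_2>0$ such that
$$B(v,w)-B(v,t)-B(t,w)\le L_1D(t,v)+L_2D(w,t)\qquad(v,t,w\in\mathcal S).$$

**Lemma 2.1**
Let $f:\mathcal S\to\mathbb R$ be convex, and let $z$ minimize $f+D(\cdot,v)$ over $\mathcal S$. Then

$$D(z,v)+D(x,z)-D(x,v)\le f(x)-f(z)\qquad(x\in\mathcal S). \tag{3}$$

*Proof*
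For $0<s\le1$, minimality and convexity give

$$0\le s\big(f(x)-f(z)\big)+D(z+s(x-z),v)-D(z,v).$$

Divide by $s$ and let $s\downarrow0$ to obtain $0\le f(x)-f(z)+\langle\nabla\varphi(z)-\nabla\varphi(v),x-z\rangle$. By (2), the last term equals $D(x,v)-D(z,v)-D(x,z)$. □

**Lemma 2.2**
Let $\varphi$ be supercoercive and bounded on bounded sets.

(i) If $\{x_m\}$ and $\{D(x_m,y_m)\}$ are bounded, then $\{y_m\}$ is bounded.

(ii) Suppose also that $\nabla\varphi$ is weakly sequentially continuous. If $x_m\rightharpoonup a$ and $D(x_m,y_m)\to0$, then $y_m\rightharpoonup a$.

*Proof*
For every $h\in E$, identity (2) and the inequality $D(x_m+h,y_m)\ge0$ give

$$\langle\nabla\varphi(y_m),h\rangle-D(x_m,y_m)\ \le\ \varphi(x_m+h)-\varphi(x_m)\ \le\ \langle\nabla\varphi(x_m+h),h\rangle, \tag{4}$$

where the second inequality holds by convexity.

(i) Taking the supremum over $\|h\|\le1$ in the first inequality shows that $C:=\sup_m\|\nabla\varphi(y_m)\|$ is finite. By convexity, $\varphi(y_m)\le\varphi(0)+C\|y_m\|$. Supercoercivity now bounds $\{y_m\}$.

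(ii) By (i), it suffices to show that every weak cluster point $b$ of $\{y_m\}$ equals $a$. Put $c=(a+b)/2$ and $h=c-a=b-c$, so that $x_m+h\rightharpoonup c$. Pass to the limit in the outer terms of (4), along a subsequence on which $y_m\rightharpoonup b$. This gives

$$D(b,c)+D(c,b)=\langle\nabla\varphi(b)-\nabla\varphi(c),h\rangle\le0 .$$

Hence $b=c$, that is, $b=a$. □

## 3. Main results

We assume from now on that $EQ(B,\mathcal S)\neq\emptyset$.

**Algorithm 3.1** ([16])

**Initialization:** Choose $v_1\in\mathcal S$, $\varrho_1>0$, $\zeta>0$ and $0<\mu\le\tau<1/\zeta$. Choose $\sigma_m\ge0$ and $\omega_m\ge1$ with $\sum_m\sigma_m<\infty$ and $\sum_m(\omega_m-1)<\infty$.

**Step 1:** Compute
$$t_m=\arg\min_{t\in\mathcal S}\big(\tau\varrho_mB(v_m,t)+D(t,v_m)\big).$$
Stop if $t_m=v_m$.

**Step 2:** Compute
$$v_{m+1}=\arg\min_{t\in\mathcal S}\big(\mu\varrho_mB(t_m,t)+D(t,v_m)\big).$$

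**Step 3:** Put
$$\Delta_m=D(t_m,v_m)+D(v_{m+1},t_m),\qquad M_m=B(v_m,v_{m+1})-B(v_m,t_m)-B(t_m,v_{m+1}),$$
$$\varrho_{m+1}=\begin{cases}\min\{\zeta\Delta_m/M_m,\ \omega_m\varrho_m+\sigma_m\}&\text{if }M_m>0,\\ \omega_m\varrho_m+\sigma_m&\text{otherwise.}\end{cases} \tag{5}$$
Increase $m$ by one and return to Step 1.

In [16] it is also required that $\zeta<1$ and $\mu<1/(2\zeta)$. We do not need these restrictions.

### 3.1. Weak convergence

The hypotheses of [16] are listed below with their original labels. Conditions $(C_2)$ and $(C_3)$ play no part in this subsection.

**Assumption 3.1**

$(C_1)$ $\varphi$ is a supercoercive Legendre function, bounded on bounded sets;

$(C_2)$ $\varphi$ is uniformly Fréchet differentiable;

$(C_3)$ $\varphi$ is totally convex on bounded sets;

$(C_4)$ $\nabla\varphi$ is weakly sequentially continuous.

**Assumption 3.2**

$(H_1)$ $B$ is pseudomonotone;

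$(H_2)$ $B$ is of Bregman Lipschitz type;

$(H_3)$ $B(v,\cdot)$ is convex and subdifferentiable on $\mathcal S$ for each $v\in\mathcal S$;

$(H_4)$ if $\{x_m\}\subset\mathcal S$, $x_m\rightharpoonup a$ and $\limsup_m B(x_m,x)\ge0$ for all $x\in\mathcal S$, then $a\in EQ(B,\mathcal S)$.

The following remark and three lemmas assume only $(C_1)$ and $(H_1)$–$(H_3)$.

**Remark 3.1**
Each subproblem has exactly one solution. Indeed, by $(H_3)$, $B(v,\cdot)$ is a supremum of continuous affine functions on $\mathcal S$. The objectives are therefore weakly lower semicontinuous, coercive and strictly convex.

If the algorithm stops, then (3) with $z=v=v_m$ gives $B(v_m,x)\ge B(v_m,v_m)$ for all $x\in\mathcal S$. Also $B(v_m,v_m)\ge0$, by $(H_2)$ at three equal points. Thus $v_m$ solves (1), and we need only consider infinite sequences.

**Lemma 3.1**
Let $L=\max\{L_1,L_2\}$ and $r=\min\{\varrho_1,\zeta/L\}$. Then $\varrho_m\ge r$ for all $m$, and $\varrho_m/\varrho_{m+1}\to1$.

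*Proof*
By $(H_2)$, $M_m\le L\Delta_m$. So (5) gives $\varrho_{m+1}\ge\min\{\zeta/L,\varrho_m\}$, and hence $\varrho_m\ge r$. It also gives

$$\log\varrho_{m+1}-\log\varrho_m\le\frac{\varrho_{m+1}}{\varrho_m}-1\le\delta_m:=\omega_m-1+\frac{\sigma_m}{r},$$

and $\sum_m\delta_m<\infty$. The sequence $\log\varrho_m+\sum_{j\ge m}\delta_j$ is therefore nonincreasing and bounded below. Hence $\log\varrho_m$ converges, and $\varrho_m/\varrho_{m+1}\to1$. □

**Lemma 3.2**
There are $\epsilon>0$ and $m_0$ such that, for all $m\ge m_0$ and all $x\in\mathcal S$,

$$D(x,v_{m+1})-D(x,v_m)+\epsilon\Delta_m\le\mu\varrho_mB(t_m,x). \tag{6}$$

*Proof*
Apply (3) to Step 1 at the point $v_{m+1}$, and to Step 2 at the point $x$:

$$\begin{aligned}\Delta_m-D(v_{m+1},v_m)&\le\tau\varrho_m\big(B(v_m,v_{m+1})-B(v_m,t_m)\big),\\ D(v_{m+1},v_m)+D(x,v_{m+1})-D(x,v_m)&\le\mu\varrho_m\big(B(t_m,x)-B(t_m,v_{m+1})\big).\end{aligned}$$

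Multiply the first line by $\mu/\tau$, add the second, and discard $(1-\mu/\tau)D(v_{m+1},v_m)\ge0$. In both cases of (5) we have $M_m\le\zeta\Delta_m/\varrho_{m+1}$. Therefore

$$D(x,v_{m+1})-D(x,v_m)+\mu\Big(\frac1\tau-\frac{\zeta\varrho_m}{\varrho_{m+1}}\Big)\Delta_m\le\mu\varrho_mB(t_m,x).$$

By Lemma 3.1, the coefficient of $\Delta_m$ tends to $\mu(1/\tau-\zeta)>0$. □

**Lemma 3.3**
For each $p\in EQ(B,\mathcal S)$, the finite limit $\ell(p):=\lim_mD(p,v_m)$ exists. Moreover, $\{v_m\}$ is bounded and

$$D(t_m,v_m)\to0,\qquad D(v_{m+1},t_m)\to0,\qquad B(t_m,p)\to0. \tag{7}$$

*Proof*
By $(H_1)$, $B(t_m,p)\le0$. So (6) and $\varrho_m\ge r$ give

$$0\le\epsilon\Delta_m+\mu r\,|B(t_m,p)|\le D(p,v_m)-D(p,v_{m+1})\qquad(m\ge m_0).$$

Thus $D(p,v_m)$ is eventually nonincreasing and converges, which yields (7). Lemma 2.2(i) with $x_m=p$ bounds $\{v_m\}$. □

**Theorem 3.1**
Assume $(C_1)$, $(C_4)$, $(H_1)$–$(H_4)$ and $EQ(B,\mathcal S)\ne\emptyset$. Then Algorithm 3.1 either stops at a solution of (1), or generates sequences $\{v_m\}$ and $\{t_m\}$ that converge weakly to the same solution of (1).

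*Proof*
By (2) and $(C_4)$, the map $y\mapsto D(x,y)-D(p,y)$ is weakly sequentially continuous. Hence, whenever a subsequence satisfies $v_{n_k}\rightharpoonup a$,

$$\lim_kD(x,v_{n_k})=\ell(p)+D(x,a)-D(p,a)\qquad\big(x\in E,\ p\in EQ(B,\mathcal S)\big). \tag{8}$$

Let $a\in\mathcal S$ be a weak cluster point of the bounded sequence $\{v_m\}$, say $v_{m_k+1}\rightharpoonup a$. By (7) and Lemma 2.2(ii), we get first $t_{m_k}\rightharpoonup a$ and then $v_{m_k}\rightharpoonup a$. So (8) applies both to $n_k=m_k+1$ and to $n_k=m_k$, with the same right-hand side. It follows that

$$D(x,v_{m_k+1})-D(x,v_{m_k})\to0\qquad(x\in\mathcal S).$$

Now (6) and $\varrho_m\ge r$ give $\liminf_kB(t_{m_k},x)\ge0$ for all $x\in\mathcal S$. By $(H_4)$, $a\in EQ(B,\mathcal S)$.

Let $a$ and $b$ be two weak cluster points. Both are solutions, so (8) with $x=b$ and $p=a$ gives $\ell(b)=\ell(a)+D(b,a)$. By symmetry, $\ell(a)=\ell(b)+D(a,b)$. Adding these shows that $a=b$. Thus $v_m\rightharpoonup a$. Finally, $t_m\rightharpoonup a$ by Lemma 2.2(ii), because $D(v_{m+1},t_m)\to0$. □

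**Remark 3.2**
Theorem 3.1 contains [16, Theorem 3.1]. Two phrases of that paper have to be read in their intended sense. First, "bounded" in $(C_1)$ means bounded on bounded sets, since a supercoercive function is unbounded. Second, convergence to $v^*$ "for each" solution $v^*$ means convergence to some solution, since weak limits are unique.

### 3.2. Strong convergence

**Assumption 3.3**
The bifunction $B$ satisfies $(H_2)$, $(H_3)$ and

$(H_1')$ $B$ is $\gamma$-strongly pseudomonotone for some $\gamma>0$.

**Theorem 3.2**
Assume $(C_1)$, $(C_3)$, Assumption 3.3 and $EQ(B,\mathcal S)\neq\emptyset$. Then Algorithm 3.1 either stops at a solution of (1), or generates sequences $\{v_m\}$ and $\{t_m\}$ that converge in norm to the unique solution of (1).

*Proof*
Since $(H_1')$ implies $(H_1)$, Remark 3.1 and Lemma 3.3 apply. For any solution $p$,

$$\gamma\|t_m-p\|^2\le-B(t_m,p)\to0 .$$

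Hence $t_m\to p$, and in particular $p$ is unique.

Let $K$ be the bounded set $\{v_m:m\ge1\}$, and fix $d>0$. If $\|t_m-v_m\|\ge d$, let $z$ be the point of the segment $[v_m,t_m]$ at distance $d$ from $v_m$. Convexity of $D(\cdot,v_m)$ gives $D(t_m,v_m)\ge D(z,v_m)\ge\nu(K,d)>0$. By (7), this happens for only finitely many $m$. Thus $\|t_m-v_m\|\to0$, and $v_m\to p$. □

This contains [16, Theorem 3.2], which also assumes $(C_2)$ and a continuity condition on $B$ near the diagonal.

## 4. An illustrative example

The following function satisfies the hypotheses of Theorem 3.1, but neither of the two conditions on which the norm estimates of [16] depend.

**Example 4.1**
Let $E=\ell^2$, with unit vectors $e_i$. Let $g_i:\mathbb R\to\mathbb R$ be the odd piecewise linear function whose graph on $[0,\infty)$ joins the points

$$(0,0),\qquad(1,1),\qquad(2,1+1/i),\qquad(2+1/i,3)$$

and then continues with slope $1$. Each $g_i$ is continuous and strictly increasing, and $s/2\le g_i(s)\le3s/2$ for $s\ge0$. Put

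$$\varphi(x)=\sum_{i\ge1}\int_0^{x_i}g_i(s)\,ds .$$

Then $\|x\|^2/4\le\varphi(x)\le3\|x\|^2/4$. By dominated convergence, $\varphi$ is Gâteaux differentiable with $\nabla\varphi(x)=(g_i(x_i))_i$. This gradient is a bijection of $\ell^2$, so $\varphi$ is Legendre and $(C_1)$ holds. The gradient is bounded on bounded sets and preserves coordinatewise convergence, so $(C_4)$ holds.

On the other hand,

$$D(2e_i,e_i)=\frac1{2i},\qquad \frac{\varphi(2e_i+e_i/i)-\varphi(2e_i)}{1/i}-\langle\nabla\varphi(2e_i),e_i\rangle=1-\frac1{2i}.$$

The first equality shows that $(C_3)$ fails. The second shows that $(C_2)$ fails, even on bounded sets.

For a bifunction to go with this $\varphi$, take any nonempty closed convex $\mathcal S$ and $B(v,t)=\langle\nabla\varphi(v),t-v\rangle$. The solution of (1) is the minimizer of $\varphi$ on $\mathcal S$, and $(H_1)$ and $(H_3)$ are immediate. Condition $(H_2)$ holds with $L_1=L_2=1$, because

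$$B(v,w)-B(v,t)-B(t,w)=D(t,v)+D(w,t)-D(w,v).$$

Condition $(H_4)$ follows from $B(v,t)\le\varphi(t)-\varphi(v)$ and the weak lower semicontinuity of $\varphi$.

## 5. Conclusions

Under $(C_1)$, $(C_4)$ and $(H_1)$–$(H_4)$, weak convergence of the modified Bregman extragradient algorithm for a solvable problem follows from the descent inequality (6) and two consequences of identity (2), namely (4) and (8). No norm estimate between iterates or between their gradients is required. Uniform Fréchet differentiability is never used, and total convexity enters only in the last step of the strong convergence proof.
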